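# On the Approximability of K-Anonymity with a Fixed Number of Attributes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A table is $k$-anonymous if each of its rows occurs at least $k$ times. We determine, up to a constant factor, how the approximability of optimal $k$-anonymization by suppression depends on the number $m$ of attributes. We give a $4(1+\ln m)$-approximation that works for every $k$ and takes time $e^m\,\mathrm{poly}(n,m)$ on $n$ rows. We also prove that for every sufficiently large *constant* $m$, approximation within $\Omega(\log m)$ is $NP$-hard. The previous bounds for constant $m$ were a ratio of $O(\min\{m,\log k\})$ and APX-hardness. It follows that no single ratio can be achieved for all constant $m$ unless $P=NP$, which answers a question of Chakaravarthy, Pandit and Sabharwal. When both $k$ and $m$ are fixed, the approximation threshold is $\Theta(\log\min\{k,m\})$.

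## 1. INTRODUCTION

A few innocent-looking attributes are often enough to identify a person in a published table. Samarati and Sweeney [21] proposed to prevent this by blurring the table until every record is hidden among $k$ identical ones. The simplest way to blur an entry is to *suppress* it, that is, to replace it by a $*$. Consider the following table.

| zip | born | plan |
|---|---|---|
| 02139 | 1984 | A |
| 02139 | 1991 | A |
| 94110 | 1977 | B |
| 60614 | 1977 | B |

It becomes 2-anonymous when we suppress the first two birth years and the last two zip codes. The $k$-anonymity problem asks for the smallest number of stars that will do.

Meyerson and Williams [16] proved that this problem is $NP$-hard and gave approximations with ratios $O(k\log k)$ and $O(k\log m)$. They asked for a ratio independent of $k$, and suspected a lower bound of $\Omega(\log k)$. Aggarwal et al. [1] improved the ratio to $O(k)$. Park and Shim [19] and Gionis and Tassa [14] obtained $O(\log k)$ in polynomial time for fixed $k$. The algorithm of [19] is also polynomial when $m=O(\log n)$.

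Real tables tend to have many records and few attributes, so constant $m$ is a case of particular interest. It is known to be APX-hard [6, 7], even for $m=3$ [5, 8]. The explicit factor obtained by Chakaravarthy, Pandit and Sabharwal [8] is $6238/6237$. Those authors noted that a ratio of $O(m)$ is easy, and asked whether one constant ratio can be achieved for all constant $m$. They also asked whether $O(\log k)$ can be improved when $m=O(\log n)$.

We will show that the right dependence on $m$ is logarithmic. Our main result is that for all large fixed $k$ and $m$, approximation within $\Omega(\log\min\{k,m\})$ is $NP$-hard. Thus the first question of [8] has a negative answer, and the lower bound suspected in [16] already holds for tables of constant width. The alphabet in our reduction grows with $n$. This is necessary, since the problem is in $P$ when both $m$ and the alphabet are fixed [6, 8].

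We then give a greedy algorithm with ratio $4(1+\ln m)$, independent of $k$ and $n$. For $m=O(\log n)$ it is a polynomial-time $O(\log\log n)$-approximation, whereas the earlier guarantee can be of order $\log n$.

## 2. NOTATION

A table is a multiset $V$ of $n\ge k$ rows from $\Sigma^m$. The distance between two words of equal length is their Hamming distance.

**DEFINITION 2.1.** *For a collection $S$ of words of equal length, $c(S)$ is the number of positions in which they do not all agree.*

The function $c$ is monotone, and $c(S\cup S')\le c(S)+c(S')$ when $S$ and $S'$ intersect.

**DEFINITION 2.2.** *The cost of a partition $\Pi$ of $V$ is $\sum_{S\in\Pi}|S|\,c(S)$. We write $OPT(V)$ for the least cost of a partition into groups of at least $k$ rows.*

This is exactly the least number of stars that make $V$ $k$-anonymous.

We will twice use the polynomial designs of Nisan and Wigderson [17]. Let $p\ge\beta$ be a prime. Read $a\in\{0,1\}^\beta$ as the coefficient list of a polynomial over $\mathbb F_p$, and let $S_a\subseteq\mathbb F_p^2$ be its graph. Each graph has $p$ points, and two of them share fewer than $\beta$. Hence, for distinct $a_1,\dots,a_t$,

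$$|S_{a_1}\cup\dots\cup S_{a_t}|\ \ge\ tp-t^2\beta/2. \tag{1}$$

## 3. HARDNESS WITH FEW ATTRIBUTES

**THEOREM 3.1.** *There are constants $c_0,C>0$ such that, for all sufficiently large fixed $k$ and $m$, it is $NP$-hard to approximate $k$-anonymity on tables with $m$ attributes within $c_0\ln\min\{k,m\}$. If $m\ge k^C$, the factor can be taken to be $\ln k-O(\ln\ln k)$.*

The source of the logarithm is Feige's reduction for set cover [13], with sets of bounded size as in Trevisan [22]. The difficulty is to describe an arbitrarily large set system with a constant number of columns. Rows in a common set must agree almost everywhere, and this must not create other cheap groups.

We use two kinds of columns. The first kind confines a cheap group to a bounded part of the instance (Section 3.2). The second forces it to be covered by few sets (Section 3.4). Random thinning then removes the unintended sets (Section 3.5).

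Throughout this section, $k$ is a large constant and $q=\lceil\ln k\rceil$. Call a quantity *moderate* if it is at most $2^{k^{O(1)}}$, with an absolute constant in the exponent. A product of $k^{O(1)}$ moderate quantities is moderate.

### 3.1 Tools

A *constraint graph* is a multigraph whose vertices are variables and whose edges carry binary constraints. Degrees count edge-ends. We use four published results.

**(T1)** [13] For some $\varepsilon_0>0$, the following is $NP$-hard. Given a 3CNF formula in which each clause has three distinct variables and each variable occurs in five clauses, decide whether it is satisfiable (the *yes case*) or every assignment violates an $\varepsilon_0$ fraction of the clauses (the *no case*).

**(T2)** [20] If a two-prover game has value at most $1-\varepsilon$, then its $t$-fold parallel repetition has value $2^{-\Omega(t)}$. The implied constant depends only on $\varepsilon$ and the number of answers.

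**(T3)** [4, 12; see 11] There are a fixed alphabet $\Sigma_0$ and a polynomial-time algorithm, called an assignment tester, that turns a Boolean circuit into a constraint graph over $\Sigma_0$ on the input bits and auxiliary variables. Every satisfying input extends to an assignment satisfying all constraints. If an input has relative distance at least $\delta$ from all satisfying inputs, every extension violates an $\Omega(\delta)$ fraction.

**(T4)** [18; see 11] Replace each variable of a constraint graph by one copy per occurrence, and join its copies by equality constraints along a constant-degree expander. The result is regular of constant degree. It is satisfiable if the original is, and the least fraction of violated constraints drops by at most a constant factor.

### 3.2 Constraint graphs with short names

**LEMMA 3.1.** *There are absolute constants $d_0$ and $\gamma_0>0$ with the following property. For every $k$ there are an integer $D\le k^{O(1)}$ and a polynomial-time map from the formulas of (T1) to $d_0$-regular constraint graphs over $\Sigma_0$, whose vertices carry words of a fixed length $k^{O(1)}$, such that:*

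*(a) in the yes case the graph is satisfiable, and in the no case every assignment violates a $\gamma_0$ fraction of its constraints;*

*(b) the words of adjacent vertices are within distance $D$;*

*(c) for each vertex, the number of vertices whose words are within distance $k^2D$ of its word is moderate.*

**PROOF.** Put $L=3k^2$ and $\ell=4L+4$.

*A game made of matchings.* In the clause–variable game of the formula, one prover gives a satisfying assignment to a random clause, the other gives a value to a random variable of that clause, and they must agree. In the no case its value is at most $1-\varepsilon_0/3$.

Greedily divide each side into 13 classes so that vertices with a common neighbor lie in different classes. The edges between a left class and a right class then form a matching. Pad every class with new vertices until its size is the number of clauses, and complete each matching to a perfect one with edges that accept all answers. A $3/169$ fraction of the edges are original, so a constant gap remains.

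Repeat this game $O(\ell)$ times. By (T2) we obtain a game $\mathcal G$ of value 1 in the yes case and at most $4^{-\ell}/2$ in the no case. Its labels have $O(\ell)$ bits. Each side has $\nu=2^{O(\ell)}$ classes, and the edges between any left class and any right class form a perfect matching.

*Players on a cube.* Call two points of $\{0,1\}^\ell$ *far* if their distance is at least $\ell/4=L+1$. A *scenario* $z$ consists of a function $h:\{0,1\}^\ell\to[\nu]$ and, for every far pair $b<b'$ in lexicographic order, an edge of $\mathcal G$ between left class $h(b)$ and right class $h(b')$. We say that $b$ *owns* the left end of this edge and $b'$ owns the right end. Let $z_b$ consist of $h(b)$ and the list of ends owned by $b$, indexed by far pairs.

The *view* of $b$ is $(b,(z_a)_{a\ne b})$, as in the number-on-the-forehead model [9]. We take the views as variables. A value for a view gives a label to each end listed in it. For each scenario and each edge of the cube, a *cube constraint* on the two corresponding views demands that:

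- they agree on every end that both of them list;
- each satisfies every edge of the scenario whose two ends it lists.

In the yes case a perfect labeling of $\mathcal G$ satisfies all cube constraints.

Consider the no case, and fix an assignment and a far pair $b<b'$. Suppose that in scenario $z$ a path of satisfied cube constraints joins $b$ to $b'$. The interior points of a simple such path see both ends of the edge chosen for this pair. So that edge is satisfied by the label $b'$ gives its left end and the label $b$ gives its right end.

For uniformly random $z$, this last event has probability at most the value of $\mathcal G$. Indeed, the edge is uniform in $\mathcal G$ and independent of $(z_a)_{a\ne b,b'}$, which two provers can use as shared randomness. From this and the left end, the first prover computes $z_b$ through the matchings, and hence the view of $b'$. The second prover similarly computes the view of $b$.

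By a union bound, in at least half of the scenarios no far pair is joined by satisfied constraints. In such a scenario at least half of the cube edges are violated. Otherwise the satisfied edges would contain a subgraph of minimum degree greater than $\ell/4$, in which we could walk $\ell/4$ steps in distinct directions. Thus at least a quarter of all cube constraints are violated.

*Words.* Choose a prime $p$ between $(2L+1)\ell$ and twice that number, and use the sets $S_a$ of (1) with $\beta=\ell$. The word of a pair $(z,b)$ has two parts.

1. For each $j\in[\ell]$, it has $p$ copies of the symbol $\big(b_j,(z_a)_{a:\,a_j\ne b_j}\big)$.
2. For each $i\in\mathbb F_p^2$, it has the symbol $(z_a)_{a:\,i\in S_a}$.

Moving $b$ along a cube edge changes $p$ positions. Changing only $z_b$ changes at most $p$ positions, all in the second part. Give each cube constraint the word of its scenario and one of its two cube points. Constraints that share a view then have words within distance $D=3p$.

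Suppose the word of $(z',b')$ is within distance $k^2D=Lp$ of the word of $(z,b)$, and let $Y=\{a:z'_a\ne z_a\}$. The second parts differ on $\bigcup_{a\in Y}S_a$, so (1) gives $|Y|\le 2L$.

The first parts differ for at most $L$ values of $j$. Any far pair therefore disagrees in some coordinate $j$ whose symbol is unchanged. One member $a$ of the pair has $a_j\ne b_j$, and so $a\notin Y$. Thus every edge of $z'$ keeps an end of the corresponding edge of $z$.

It follows that $z'$ is determined by $z$, the set $Y$, and the new values of $h$ on $Y$. There are at most $2^\ell(2^\ell\nu+1)^{2L}$ possible pairs $(z',b')$, a moderate number.

*Reducing the alphabet and degree.* A value for a view has $2^{O(\ell)}$ bits. Pad the values to equal length and encode them with a binary linear code of constant rate and constant relative distance. For each cube constraint, apply (T3) to the circuit of size $2^{O(\ell)}$ that accepts the encodings of satisfying pairs of values. Duplicate constraints so that the resulting testers have equal size up to a factor 2.

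Satisfiability is preserved. Conversely, decode the bits of each view to a nearest codeword. If the decoded values violate a cube constraint, the input of its tester is $\Omega(1)$-far from all satisfying inputs. So a constant gap is preserved too, and (T4) gives (a).

Each final vertex is an occurrence of a variable in the tester of one cube constraint, and it inherits that constraint's word. Adjacent vertices come from the same cube constraint or from two that share a view, which gives (b). Each cube constraint contributes $2^{O(\ell)}$ vertices, and each $(z,b)$ supplies the word of at most $\ell$ cube constraints. This gives (c). $\square$

### 3.3 A covering problem

We apply Feige's multi-prover construction [13] to the graph of Lemma 3.1. Let $R=O(\log q)$ be even and at least a sufficiently large constant times $\log q$. Greedily choose $q$ binary strings of length $R/2$ at pairwise distance at least $R/8$, and append to each its complement. This gives $\eta_1,\dots,\eta_q\in\{0,1\}^R$ of weight $R/2$. For $j\ne j'$, at least $R/8$ coordinates are 1 in $\eta_j$ and 0 in $\eta_{j'}$.

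A *seed* $x$ is an $R$-tuple of edges, each with one end marked. Its $j$-th *question* consists of the index $j$, the edges in the coordinates where $\eta_j$ is 1, and the marked vertices in the other coordinates. Each question belongs to $\Delta=(2d_0)^{R/2}$ seeds. Let $M$ be the number of questions, so there are $M\Delta/q$ seeds.

An *answer* to a question gives an ordered pair of symbols for each of its edges and a symbol for each of its vertices. A *choice* is a question together with an answer. It is *valid* if the pairs satisfy their edges. The questions of a seed $x$ have $r=q|\Sigma_0|^{3R/2}$ choices in all, which we call the choices *at* $x$. Each has a *projection* in $\Sigma_0^R$, namely the symbols it gives to the marked ends of $x$. Note that $r$ and $\Delta$ are $q^{O(1)}$.

Let $F$ be the set of all functions $f:\Sigma_0^R\to[q]$. Let $A_x(f)$ be the set of valid choices at $x$ whose projection is mapped by $f$ to the index of their question. Put

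$$\kappa=\frac{(q+1)k}{\Delta},\qquad K=\frac{\kappa}{2r\Delta},$$

and for a set $\sigma$ of choices define

$$\Phi(\sigma)=|\sigma|+K\sum_x\Pr_{f\in F}\big[A_x(f)\cap\sigma=\emptyset\big].$$

**LEMMA 3.2.** *In the yes case there is a set $\sigma^*$ of valid choices, one per question, that meets every $A_x(f)$ exactly once. In the no case, $\min\Phi\ge(\ln k-O(\ln\ln k))M$.*

**PROOF.** In the yes case, answer according to a satisfying assignment. The $q$ choices made at $x$ have the same projection, and $f$ selects one of them.

In the no case, fix an answer to each question and fix $j\ne j'$. Condition on the coordinates of a random seed other than those where $\eta_j$ is 1 and $\eta_{j'}$ is 0. What remains is a repetition of the edge–vertex game, whose value is at most $1-\gamma_0/2$. By (T2) and our choice of $R$, the $j$-th and $j'$-th answers are valid and have equal projections with probability at most $q^{-9}$.

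Now take any $\sigma$. We may assume $|\sigma|\le qM$. Let $\sigma_x$ be its set of choices at $x$. The average of $|\sigma_x|$ is at most $q^2$, so at most a $1/q$ fraction of seeds have $|\sigma_x|>q^3$.

Say that $x$ has a *collision* if two valid choices in $\sigma_x$ have different questions and equal projections. Answer each question with a random one of its choices in $\sigma$, or arbitrarily if there is none. A collision at a seed with $|\sigma_x|\le q^3$ is hit with probability at least $q^{-6}$. Such seeds therefore form at most a $q^6\cdot q^2\cdot q^{-9}=1/q$ fraction.

If $x$ has no collision, the event $A_x(f)\cap\sigma=\emptyset$ forbids one value of $f$ at each of at most $|\sigma_x|$ points. Its probability is at least $(1-1/q)^{|\sigma_x|}\ge e^{-|\sigma_x|/(q-1)}$. For every $s$ we have

$$s+K\Delta e^{-s/(q-1)}\ge(q-1)\ln(K\Delta/q).$$

Since $|\sigma|=\sum_x|\sigma_x|/\Delta$, summing over the seeds without collisions gives

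$$\Phi(\sigma)\ge(1-2/q)\,\frac Mq\,(q-1)\ln(K\Delta/q).$$

Finally, $K\Delta/q=k/q^{O(1)}$. $\square$

The word of a seed is the concatenation of the words of its marked vertices. The seeds of one question vary in at most $RD/2$ positions altogether.

Color the seeds so that distinct seeds with words within distance $k^2D$ get different colors. By Lemma 3.1(c), greedy coloring succeeds with a fixed palette of moderate size. Fix one seed for each question. The *color of a choice* consists of the index of its question, the color of that seed, and its answer. Let $\rho$ be the number of possible colors of choices.

The choices at one seed have distinct colors. Moreover:

> **(∗)** If the words of $x$ and $x'$ are within distance $(k^2-R)D$, then a choice at $x$ and a choice at $x'$ of the same color are equal.

Indeed, the fixed seeds of their questions have equal colors and words within distance $k^2D$, so they coincide.

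The *type* $\tau(x)$ records the color of $x$, and the color, validity and projection of each choice at $x$. Let $\mathcal T$ be the set of all possible such records. A type $\tau$ determines the set $A_\tau(f)$ of colors of the choices in $A_x(f)$. The numbers $\rho$, $|\mathcal T|$ and $|F|$ are moderate and do not depend on the formula.

### 3.4 Sites and blocks

**DEFINITION 3.1.** *A $(\rho,Q,N)$-host consists of a set of $QN$ sites and $\rho$ partitions of it, called parts. Each part has $N$ blocks of $Q$ sites, and any two blocks share at most one site.*

**LEMMA 3.3.** *Let $\rho,Q\ge2$, let $\beta=\lceil(k+1)\log_2(\rho Q)\rceil$, and let $p\ge qk\beta$ be a prime. Put $p'=(1-1/q)p$. For arbitrarily large $N$ there is a $(\rho,Q,N)$-host whose sites carry words of length $p^2$ such that:*

*(a) $c(P)\le p$ for every block $P$;*

*(b) every set $Y$ of at least two sites with $c(Y)<kp'$ is covered by at most $c(Y)/p'$ blocks.*

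**PROOF.** We use mod 2 homology covers, which Arzhantseva, Guentner and Špakula [2] used to construct coarse embeddings. For a graph $H$ with edge set $E$, let $\widehat H$ have the vertices $(v,\xi)$, where $v$ is a vertex of $H$ and $\xi\in\mathbb F_2^E$. For each edge $vv'$ of $H$, join $(v,\xi)$ to $(v',\xi+\mathbf 1_{vv'})$.

A cycle of $\widehat H$ projects to a closed non-backtracking walk that uses every edge an even number of times. The edges of this walk contain a cycle, so the girth at least doubles. If $H$ is the site–block incidence graph of a host, then so is $\widehat H$, with the same $\rho$ and $Q$ and a larger $N$.

Start with $[Q]^\rho$ and its axis-parallel lines. Iterate the operation until the incidence graph $H$ has girth greater than $2k$ and is as large as desired. Our host is $\widehat H$.

Greedily label the blocks of $H$ by strings in $\{0,1\}^\beta$ so that blocks within graph distance $2k$ get different labels. Let $S_P\subseteq\mathbb F_p^2$ be the set in (1) given by the label of $P$. If a connected subgraph of $H$ contains exactly $t\le k$ blocks, then by (1) their sets $S_P$ have a union of size at least $tp'$.

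For $i\in\mathbb F_p^2$, the $i$-th symbol of a site $(v,\xi)$ records two things: its connected component in $\widehat H$, and the restriction of $\xi$ to the edges incident with blocks $P$ such that $i\in S_P$. Within a block lying over $P$, the vector $\xi$ varies only on edges at $P$. This proves (a).

For (b), note that $c(Y)<p^2$, so $Y$ lies in one component. Fix $(v_0,\xi_0)\in Y$. For each $(v,\xi)\in Y$, the vector $\xi+\xi_0$ is the set of edges used an odd number of times by a walk from $v_0$ to $v$. Let $J$ be the union of these edge sets.

If $J$ touches a block $P$, then every position in $S_P$ varies on $Y$. Hence each component of $J$ has fewer than $k$ blocks, since a connected subgraph with $k$ blocks would give $c(Y)\ge kp'$. By the girth bound, $J$ is a forest.

Each $\xi+\xi_0$ is therefore a path from $v_0$ to $v$, empty if $v=v_0$. So $J$ is a tree, and it has at most $c(Y)/p'$ blocks. Its lift through $(v_0,\xi_0)$ contains all of $Y$. As $|Y|\ge2$, the blocks of this lifted tree cover $Y$. $\square$

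### 3.5 Thinning the host

Index the parts of a host by the $\rho$ colors of choices. Write $y_T$ for the block of part $T$ that contains the site $y$. For a choice $i$ of color $T$, we also write $y_i$ for $y_T$. Put

$$\lambda=\frac{2^{-k}}{\rho|\mathcal T|}.$$

We will declare some blocks *active*. Let $w(P)=1/\lambda$ for active blocks and $w(P)=0$ for the others. We will also select some *surviving* sites, and give each of them a type $\tau_y$ and a function $f_y\in F$. The *official* blocks of such a site are the $y_T$ with $T\in A_{\tau_y}(f_y)$. Its other blocks are *unofficial*.

For a type $\tau$ and a set $Y$ of blocks, let

$$u_\tau(Y)=\mathbb E_{f,y}\prod_{T\in A_\tau(f)}w(y_T)\,\mathbf 1[y_T\notin Y],$$

where $f$ is uniform in $F$ and $y$ is uniform over all sites.

A *profile* on part $T$ is a function of its blocks of the form

$$\varphi_{A,Y}(P)=\Pr_{y\in P}\big[y_{T'}\in Y\text{ for all }T'\in A\big].$$

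Here $A$ is a set of at most $r$ parts other than $T$, and $Y$ is any set of blocks from those parts. A *test* is a function $g=\min(1,\sum_s a_s\varphi_s)$, where the sum has at most $\Delta|F|$ profiles on one part, and each $a_s$ equals $K\lambda^{-j}/|F|$ for some $j\in\{0,\dots,r\}$.

**LEMMA 3.4.** *There is a moderate $Q$ such that, in every $(\rho,Q,N)$-host with $N$ large enough, the above selections can be made with the following properties.*

*(a) The official blocks of a surviving site are active. Its unofficial blocks contain no other surviving site.*

*(b) Each part has between $\lambda N/2$ and $2\lambda N$ active blocks. Each type has at most $(1+1/q)\kappa\lambda N$ surviving sites.*

*(c) Let $T$ be the color of a valid choice in a type $\tau$. All but at most $2^{-\sqrt k}\lambda N$ active blocks of part $T$ are official for at least $k/\Delta$ surviving sites of type $\tau$.*

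*(d) For each type $\tau$ and each set $Y$ of active blocks, at least $\lambda N(\kappa u_\tau(Y)/2-4r)$ surviving sites of type $\tau$ have no official block in $Y$.*

*(e) Every test $g$ satisfies $\mathbb E_P[w(P)g(P)]\ge\mathbb E_P[g(P)]-1/r$.*

**PROOF.** Put $t=\Delta|F|$ and $\gamma=(\lambda^2/(16tr^3))^2$. Choose a moderate integer

$$Q\ge\max\big\{\kappa|\mathcal T|\lambda^{1-r},\ (6rK\Delta\lambda^{-r-1})^2\gamma^{-r}\big\},$$

and let $\theta=\kappa\lambda|\mathcal T|/Q$, so that $\theta\le\lambda^r$.

Activate the blocks independently with probability $\lambda$. Independently for each site, choose $\tau_y$ and $f_y$ uniformly, and toss a coin with success probability $\theta\lambda^{-|A_{\tau_y}(f_y)|}$. A site is *kept* if its coin succeeds and its official blocks are active. This has probability $\theta$, whatever $\tau_y$ and $f_y$ are. A kept site is *spoiled* if one of its unofficial blocks contains another kept site. The unspoiled kept sites survive.

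Property (a) is now automatic. We show that each other property holds with probability tending to 1 as $N\to\infty$, with all other parameters fixed.

*Properties (b) and (c).* The expected number of kept sites of each type is $\kappa\lambda N$. Condition on $\tau_y$, on $f_y$, and on $y$ being kept. Another site in an unofficial block of $y$ lies in none of the official blocks of $y$, so it is still kept with probability $\theta$. Thus $y$ is spoiled with probability at most $\rho Q\theta=\kappa2^{-k}$.

Next, condition on a block $P$ of part $T$ being active, with $T$ and $\tau$ as in (c). Its sites share no other block, and $\Pr_f[T\in A_\tau(f)]=1/q$. So the number of kept sites of type $\tau$ for which $P$ is official is binomial, with mean $\kappa/q=(1+1/q)k/\Delta$. By Chernoff's bound, the probability that there are fewer than $k/\Delta$ of them, or that one of them is spoiled, is at most

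$$\exp\Big(-\frac{k}{2\Delta(q+1)^2}\Big)+\kappa^22^{-k}\ \le\ \tfrac12\,2^{-\sqrt k}.$$

Each count in (b) and (c) is a sum of $O(N)$ indicators, each independent of all but $O(1)$ of the others. The same is true of the number of spoiled sites of each type. Chebyshev's inequality gives (b) and (c). It also shows that each type has at most $\lambda N$ spoiled sites.

*Property (d).* Fix active blocks satisfying (b). The number $Z$ of kept sites of type $\tau$ with no official block in $Y$ is then a sum of independent indicators, with mean $\mu=\kappa\lambda Nu_\tau(Y)$. Since $\mathbb E\,e^{-Z}\le e^{-\mu/2}$,

$$\Pr[Z\le\mu/2-3r\lambda N]\le e^{-3r\lambda N}.$$

Only the active blocks in the $r$ parts of $\tau$ matter, so there are at most $2^{2r\lambda N}$ sets $Y$ to consider. Take a union bound and discard the spoiled sites.

*Property (e).* We approximate all tests by a small family. This is the second-sample idea from subsampling theorems for dense instances [3, 15].

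Given a profile $\varphi_{A,Y}$, keep each block of $Y$ independently with probability $\gamma$ to get $Y'$, and let $\varphi'=\gamma^{-|A|}\varphi_{A,Y'}$. For each $P$, the value $\varphi'(P)$ is an average of $Q$ independent terms. It has mean $\varphi_{A,Y}(P)$ and variance at most $\gamma^{-r}/Q$. By Markov's inequality, some $Y'$ satisfies both

$$|Y'|\le3\gamma rN\qquad\text{and}\qquad\mathbb E_P|\varphi'(P)-\varphi_{A,Y}(P)|\le3(\gamma^rQ)^{-1/2}.$$

Make this replacement for every profile of a test $g$, and call the result $g'$. The coefficients of $g$ sum to at most $K\Delta\lambda^{-r}$, and $|w-1|\le1/\lambda$. By the choice of $Q$, for every set of active blocks,

$$\big|\mathbb E_P[(w-1)(g-g')]\big|\le\frac1{2r}.$$

A set of $rN$ blocks has at most $e^{4\sqrt\gamma\,rN}$ subsets of size at most $3\gamma rN$. Up to a factor independent of $N$, the number of possible functions $g'$ is therefore at most $e^{4tr\sqrt\gamma N}=e^{\lambda^2N/(4r^2)}$. This family does not depend on the active blocks.

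Each $g'$ takes values in $[0,1]$, so Hoeffding's inequality gives

$$\Pr\Big[\mathbb E_P[(w-1)g']<-\frac1{2r}\Big]\le e^{-\lambda^2N/(2r^2)}.$$

A union bound proves (e). $\square$

Property (e) implies that restricting to active blocks does not make the covering problem much easier. Let $\sigma$ be a set of pairs $(i,P)$, where $i$ is a choice and $P$ is a block in the part of its color. Define

$$\Phi_w(\sigma)=\frac1N\sum_{(i,P)\in\sigma}w(P)+K\sum_x\mathbb E_{f,y}\prod_{i\in A_x(f)}w(y_i)\,\mathbf 1[(i,y_i)\notin\sigma].$$

**LEMMA 3.5.** *For every such $\sigma$, $\Phi_w(\sigma)\ge\min\Phi-M$.*

**PROOF.** We replace $w$ by the constant 1 on one part at a time, changing $\sigma$ as we go. Suppose part $T$ is next, and let $i$ be a choice of color $T$. The terms involving $i$ sum to

$$\mathbb E_P\Big[w(P)\big(\mathbf 1[(i,P)\in\sigma]+\mathbf 1[(i,P)\notin\sigma]\,\pi_i(P)\big)\Big], \tag{2}$$

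where, with the current weights,

$$\pi_i(P)=\frac K{|F|}\sum_{x,f:\ i\in A_x(f)}\ \mathbb E_{y\in P}\prod_{i'\in A_x(f)\setminus\{i\}}w(y_{i'})\,\mathbf 1[(i',y_{i'})\notin\sigma].$$

There are at most $\Delta|F|$ summands, each a profile times a power $\lambda^{-j}$ with $0\le j\le r$. So $g_i=\min(1,\pi_i)$ is a test. By Lemma 3.4(e), expression (2) is at least $\mathbb E_P[wg_i]\ge\mathbb E_P[g_i]-1/r$.

Now set $w=1$ on part $T$, and put $(i,P)$ in $\sigma$ exactly when $\pi_i(P)>1$. Expression (2) becomes $\mathbb E_P[g_i]$. No term involves two choices of color $T$, so we can do this for all of them at once. There are at most $rM$ choices, so the total increase over all parts is at most $M$.

At the end $w$ is identically 1. The objective then equals $\mathbb E_y\,\Phi(\{i:(i,y_i)\in\sigma\})$, which is at least $\min\Phi$. $\square$

### 3.6 The table

**PROOF OF THEOREM 3.1.** Take $Q$ from Lemma 3.4. Since $\rho$ and $Q$ are moderate, we can apply Lemma 3.3 with a prime $p$ satisfying $qRD\le p\le k^{O(1)}$. Take a sufficiently large host and thin it by Lemma 3.4. This finite object depends only on $k$, so it can be built into a deterministic reduction.

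Let $s=\lfloor p/(qRD)\rfloor$. The table $V$ has a row $(x,y)$ for every seed $x$ and every surviving site $y$ with $\tau_y=\tau(x)$. The row consists of $s$ copies of the word of $x$, followed by the word of $y$. The table is computable in polynomial time. Its number $m$ of columns is $k^{O(1)}$, and depends on neither the formula nor $N$.

*The yes case.* By Lemma 3.4(b), there are at most $(1+1/q)^2k\lambda NM$ rows. For each $i\in\sigma^*$ and each active block $P$ of its color, form the group

$$\{(x,y)\in V:\ i\in A_x(f_y),\ y_i=P\}.$$

By Lemma 3.2 these groups partition $V$. Each has at most $\Delta Q$ rows and varies in at most $p+sRD/2\le(1+1/q)p$ columns.

Apply Lemma 3.4(c) to the $\Delta$ seeds of each question. At most $\Delta2^{-\sqrt k}\lambda NM$ groups have fewer than $k$ rows, out of at least $\lambda NM/2$ groups. Merge all the small groups with one group that is not small. The merged group costs at most

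$$m\big(k\Delta2^{-\sqrt k}\lambda NM+\Delta Q\big)\le k\lambda NM$$

when $k$, and then $N$, is large. Therefore

$$OPT(V)\le(1+O(1/q))\,kp\lambda NM. \tag{3}$$

*The no case.* Take any partition into groups of at least $k$ rows. Call a group $G$ *cheap* if $c(G)<kp'$. The seeds of a cheap group have words within distance $kp/s\le2kqRD\le(k^2-R)D$ of each other.

Two rows of a cheap group with the same site have seeds of the same color, and hence the same seed. So a cheap group has at least two sites. By Lemma 3.3(b), its sites are covered by a family $\mathcal B_G$ of at most $c(G)/p'$ blocks.

Put $(i,P)$ into $\sigma$ whenever some cheap group $G$ has $P\in\mathcal B_G$ and contains a row $(x,y)$ with $i\in A_x(f_y)$ and $y_i=P$. Such a block $P$ is active. Let $U$ be the number of *missed* rows, meaning rows $(x,y)$ with $(i,y_i)\notin\sigma$ for all $i\in A_x(f_y)$.

Consider a cheap group $G$ and a block $P\in\mathcal B_G$.

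- If $P$ is official for every site of $G$ that it contains, then none of the corresponding rows is missed. By (∗), $G$ and $P$ contribute at most one pair to $\sigma$.
- Otherwise, by Lemma 3.4(a), $P$ contains only one surviving site. Then $G$ and $P$ contribute nothing to $\sigma$ and account for at most one missed row.

A cheap group costs at least $kp'|\mathcal B_G|$, and each row of any other group has at least $kp'$ stars. So the partition costs at least

$$kp'\,(|\sigma|+U). \tag{4}$$

Let $Y_x$ be the set of blocks $P$ such that $(i,P)\in\sigma$ for some choice $i$ at $x$. Applying Lemma 3.4(d) to each seed gives

$$U\ \ge\ \frac U{r\Delta}\ \ge\ \lambda N\Big(K\sum_xu_{\tau(x)}(Y_x)-\frac{4M}q\Big).$$

All blocks in $\sigma$ are active, so $|\sigma|+U\ge\lambda N(\Phi_w(\sigma)-M)$. Lemmas 3.5 and 3.2 now yield

$$OPT(V)\ge(\ln k-O(\ln\ln k))\,kp\lambda NM. \tag{5}$$

Constant columns can be added freely, so (3) and (5) prove the theorem for $m\ge k^C$.

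*General $k$ and $m$.* Build the table for $k_0=\min\{k,\lfloor m^{1/C}\rfloor\}$, and repeat each row $t=\lceil k/k_0\rceil$ times. The upper bound (3) is multiplied by $t\le2k/k_0$.

For the lower bound, call a group cheap if $c(G)<k_0p'$. Since $t<k$, it contains copies of at least two original rows. It is covered as before and costs at least $kp'|\mathcal B_G|$. An original row with no copy in a cheap group accounts for at least $tk_0p'\ge kp'$ stars. Thus (4) still holds, with $U$ counting original rows, and the lower bound (5) is multiplied by $k/k_0$. The gap is $\Omega(\log k_0)=\Omega(\log\min\{k,m\})$. $\square$

If repeated rows are not allowed, as in [16], reserve one column for distinct identifiers. This adds one star per row and does not affect the estimates.

## 4. APPROXIMATING WITH FEW ATTRIBUTES

We now give an algorithm that matches Theorem 3.1 up to a constant factor. Like those of [14, 16, 19], it builds a cover greedily and converts it into a partition. The difference is that we stop the greedy process once its price exceeds that of suppressing a whole row. This may leave fewer than $k$ rows, for which a fully suppressed group would be too expensive. A bounded search handles those.

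### 4.1 Producing a cover

A *pattern* is a row with some of its entries replaced by stars. A row *matches* a pattern if it agrees with all its unstarred entries. The pattern is *admissible* if at least $k$ rows match it. There are at most $n2^m$ patterns.

We will cover $V$ by $k$-sets, that is, sets of exactly $k$ rows. The *weight* of a family of sets is the sum of their values $c(S)$.

**Cover($V$):** Initially $U:=V$.

1. For each admissible pattern with $s$ stars that is matched by $j\ge1$ rows of $U$, compute its *price* $ks/\min(j,k)$. If the least price is at most $m$, take a pattern attaining it. Output a $k$-set of rows matching it that contains as many rows of $U$ as possible, remove these rows from $U$, and repeat this step.
2. While $|U|\ge k$, remove any $k$ rows from $U$ and output them.
3. If $U\ne\emptyset$, output the lightest of the following candidate covers of $U$.
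   - Take any single $k$-set containing $U$.
   - For each sequence $J_1,\dots,J_t$ of nonempty sets of columns with total size at most $m/(1+\ln m)$, make a trial of $t$ rounds. In round $i$, star the columns $J_i$ in the first row of $U$ not yet covered in this trial. If this pattern is admissible, take a $k$-set of rows matching it that includes all the matching rows of $U$. Discard the trial if a round cannot be carried out or if $U$ is not covered at the end.

**LEMMA 4.1.** *The output is a cover of $V$ of weight at most $2(1+\ln m)\,OPT(V)/k$.*

**PROOF.** We adapt the usual charging argument [10]. Charge each row removed in Step 1 the price of the chosen pattern, and charge every other row $m$. The total charge is at least $k$ times the weight output in Steps 1 and 2.

Let $O$ be a group of an optimal partition, and put $c=c(O)$. Its rows match an admissible pattern with $c$ stars. Order them by time of removal, with those that outlast Step 1 at the end.

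The $j$-th row from the end is charged at most $\min\{m,kc/\min(j,k)\}$. If it was removed in Step 1, this follows from the greedy rule, since at least $j$ rows of $O$ were then in $U$. Otherwise it follows from the stopping rule.

If $c=0$, all rows of $O$ are removed in Step 1 at no charge. If $c\ge1$, their total charge is at most

$$(|O|-k)c+\int_0^k\min\{m,kc/t\}\,dt\ =\ |O|c+kc\ln\frac mc\ \le\ (1+\ln m)\,|O|c.$$

Hence Steps 1 and 2 output weight at most $(1+\ln m)\,OPT(V)/k$.

For Step 3, let $W=\sum_Oc(O)$, so that $W\le OPT(V)/k$. If $W>m/(1+\ln m)$, the single set has weight at most $m<(1+\ln m)W$.

Otherwise, consider the trial in which $J_i$ is the set of varying columns of the optimal group containing the first uncovered row. This set is nonempty, because groups with $c=0$ were removed in Step 1. The round covers all of that group's rows in $U$, so no group is used twice. This sequence is therefore among those tried, and it gives a cover of weight at most $W$. $\square$

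### 4.2 From the cover to a partition

We use the procedure **Reduce** of [16], analyzed with $c$ in place of the diameter as in [14, 19].

**LEMMA 4.2.** *A cover of $V$ by $k$-sets of weight $W$ can be converted in polynomial time into a partition into groups of at least $k$ rows, of cost at most $2kW$.*

**PROOF.** Suppose two sets share a row. If one of them has more than $k$ rows, delete the shared row from it. Otherwise replace the two by their union. Neither operation increases the weight, and all sizes stay between $k$ and $2k-1$. Each operation decreases the sum of the sizes, so we reach a partition after polynomially many steps. Its cost is at most $(2k-1)W$. $\square$

### 4.3 Runtime and summary

Step 1 has at most $n$ iterations, each examining at most $n2^m$ patterns. In Step 3, a sequence of total size $s$ can be written as $s$ column indices, each with a bit saying whether it ends a set. The number of trials is thus at most

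$$\sum_{s\le m/(1+\ln m)}(2m)^s\ \le\ 2e^m.$$

Together with Lemmas 4.1 and 4.2, this gives the following.

**THEOREM 4.1.** *With $k$ part of the input, $k$-anonymity has a $4(1+\ln m)$-approximation that runs in time $e^m\,\mathrm{poly}(n,m)$.*

For fixed $k$ we may also run the $O(\log k)$-approximation of [14, 19] and keep the better solution. Theorem 3.1 shows that the resulting guarantee has the best possible order.

**COROLLARY 4.1.** *Assume $P\ne NP$. For all sufficiently large fixed $k$ and $m$, the best polynomial-time approximation ratio for $k$-anonymity with $m$ attributes is $\Theta(\log\min\{k,m\})$. If only $m$ is fixed, it is $\Theta(\log m)$.*

## 5. CONCLUSIONS

A small number of attributes makes $k$-anonymity much easier to approximate: the loss is logarithmic in the width of the table, whatever the privacy level. Unless $P=NP$, this logarithm cannot be removed, even by algorithms that take time $n^{f(m)}$ for an arbitrary function $f$.

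We have not determined the leading constant. Our reduction uses polynomially many columns in $k$, so its constant in front of $\ln m$ is small, and it applies only to large $m$. It would be interesting to know whether the threshold is $(1+o(1))\ln m$, and whether the ratio $O(\log\log n)$ is optimal when $m=\Theta(\log n)$.

## 6. REFERENCES

[1] G. Aggarwal, T. Feder, K. Kenthapadi, R. Motwani, R. Panigrahy, D. Thomas, and A. Zhu. Approximation algorithms for $k$-anonymity. *Journal of Privacy Technology*, 2005.

[2] G. Arzhantseva, E. Guentner, and J. Špakula. Coarse non-amenability and coarse embeddings. *Geometric and Functional Analysis* 22, 2012.

[3] B. Barak, M. Hardt, T. Holenstein, and D. Steurer. Subsampling mathematical relaxations and average-case complexity. In *Proc. of SODA*, 2011.

[4] E. Ben-Sasson, O. Goldreich, P. Harsha, M. Sudan, and S. Vadhan. Robust PCPs of proximity, shorter PCPs, and applications to coding. *SIAM Journal on Computing* 36(4), 2006.

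[5] S. Beretta, P. Bonizzoni, G. Della Vedova, R. Dondi, and Y. Pirola. Parameterized complexity of the $k$-anonymity problem. arXiv:0910.3148.

[6] J. Blocki and R. Williams. Resolving the complexity of some data privacy problems. In *Proc. of ICALP*, 2010.

[7] P. Bonizzoni, G. Della Vedova, and R. Dondi. The $k$-anonymity problem is hard. arXiv:0707.0421.

[8] V. T. Chakaravarthy, V. Pandit, and Y. Sabharwal. On the complexity of the $k$-anonymization problem. arXiv:1004.4729.

[9] A. K. Chandra, M. L. Furst, and R. J. Lipton. Multi-party protocols. In *Proc. of STOC*, 1983.

[10] V. Chvátal. A greedy heuristic for the set-covering problem. *Mathematics of Operations Research* 4(3), 1979.

[11] I. Dinur. The PCP theorem by gap amplification. *Journal of the ACM* 54(3), 2007.

[12] I. Dinur and O. Reingold. Assignment testers: towards a combinatorial proof of the PCP theorem. *SIAM Journal on Computing* 36(4), 2006.

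[13] U. Feige. A threshold of $\ln n$ for approximating set cover. *Journal of the ACM* 45(4), 1998.

[14] A. Gionis and T. Tassa. $k$-anonymization with minimal loss of information. *IEEE Transactions on Knowledge and Data Engineering* 21(2), 2009.

[15] O. Goldreich, S. Goldwasser, and D. Ron. Property testing and its connection to learning and approximation. *Journal of the ACM* 45(4), 1998.

[16] A. Meyerson and R. Williams. On the complexity of optimal $k$-anonymity. In *Proc. of PODS*, 2004.

[17] N. Nisan and A. Wigderson. Hardness vs randomness. *Journal of Computer and System Sciences* 49(2), 1994.

[18] C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences* 43(3), 1991.

[19] H. Park and K. Shim. Approximate algorithms for $k$-anonymity. In *Proc. of SIGMOD*, 2007.

[20] R. Raz. A parallel repetition theorem. *SIAM Journal on Computing* 27(3), 1998.

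[21] P. Samarati and L. Sweeney. Generalizing data to provide anonymity when disclosing information. In *Proc. of PODS*, 1998.

[22] L. Trevisan. Non-approximability results for optimization problems on bounded degree instances. In *Proc. of STOC*, 2001.
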